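# A Short Proof of the *MetricMap* Projection Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—*MetricMap* places an object of a pseudometric space in an $m$-dimensional pseudo-Euclidean space using its distances to only $m+1$ members of a sample. Wang, Wang, Shasha, and Zhang bounded the difference between this placement and the exact projection, for embeddable objects close to a sample member. We derive their bound from one matrix identity and the triangle inequality. Like the original, our proof assumes that the eigenvector block inverted by the algorithm is nonsingular. It needs no estimate of the object's position in the full space, and it neglects no higher-order terms. The resulting bound is smaller by a factor of at least $\sqrt m$, does not divide by the smallest nonzero eigenvalue, and also holds for unembeddable objects.**

***Index Terms*—Embedding method, error bound, interpolatory projection, metric space, pseudo-Euclidean space, similarity search.**

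## I. Introduction

Searching a database by similarity is expensive when every comparison requires an edit distance or a similarly costly computation. An embedding reduces this cost by replacing objects with short vectors. A new object must then be placed using only a few true distances, and one wants to know how much accuracy this loses.

### A. The *MetricMap* Algorithm

*MetricMap* [1], [2] forms a symmetric $k\times k$ matrix from the distances $d_{i,j}$ within a sample $O_0,\dots,O_k$. Let $Q$ be its orthogonal matrix of eigenvectors, and order its nonzero eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The first $m<n$ eigenvectors span the target space.

The exact projection $r_*$ of an object $O_*$ onto that space depends on all its distances $d_{*,0},\dots,d_{*,k}$ to the sample. The algorithm computes a substitute $\bar r_*$ from $d_{*,0},\dots,d_{*,m}$ alone. To do so it inverts the leading $m\times m$ block $Q_{[mm]}$ of $Q$, which must therefore be nonsingular.

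The error analysis in [1] culminates in its Theorem 5, which we take as the main theorem of that paper. Suppose that $O_*$ is embeddable and that a sample member $O_h$ satisfies $|d_{*,j}-d_{h,j}|\le\epsilon$ for $0\le j\le k$. Put

$$\sigma_h=\Big[\sum_{j=1}^k(d_{h,0}+d_{h,j})^2\Big]^{1/2},\qquad \bar\epsilon=\frac{\epsilon\,\sigma_h}{|\lambda_n|}. \tag{1}$$

The theorem states that

$$\|\bar r_*-r_*\|_2\le\sqrt{\frac{m}{|\lambda_m|}}\,|\lambda_{m+1}|(1+\bar\epsilon)\big\|Q_{[mm]}^{-1}\big\|_2\le\sqrt{m|\lambda_{m+1}|}\,(1+\bar\epsilon)\big\|Q_{[mm]}^{-1}\big\|_2. \tag{2}$$

The text of [1] calls $O_h$ a database object, but its proof uses row $h$ of $Q$ and so takes $O_h$ from the sample. Example 2 below shows that (2) is false without this restriction.

In this paper, we give a short proof of a stronger inequality. The original proof first locates $O_*$ in the full space by solving a possibly ill-conditioned linear system, and then converts that location back into inner products. Both steps can be omitted. The error is a fixed linear function of the inner products, and the triangle inequality controls those directly.

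## II. Related Work

### A. Embedding Methods

Recovering coordinates from a matrix of squared distances goes back to Schoenberg [3]. Goldfarb [4] developed the pseudo-Euclidean version for pattern recognition, including the projection of new objects. In the Euclidean case, the exact projection is essentially the formula of Gower [5], which also underlies landmark multidimensional scaling [6].

Platt [7] explained *FastMap*, *MetricMap*, and landmark scaling as Nyström approximations and compared them experimentally. Arias-Castro *et al.* [8] proved perturbation bounds for Euclidean trilateration from all the landmarks. We know of no proof of (2) other than that of its authors [1], [2].

### B. Interpolatory Projections and Four-Point Inequalities

Chaturantabut and Sorensen [9] analyzed the discrete empirical interpolation method (DEIM), which fits a vector by $m$ basis vectors using $m$ of its entries. Our identity (6) is the standard one from that analysis; see also Sorensen and Embree [10, Lemma 4.1]. For objects in the sample, our bound follows from their lemma once *MetricMap* is written in the form (5).

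Our estimate (8) is an elementary four-point inequality, related to those studied by Schötz [11]. We claim neither (6) nor (8) as new, and we prove both where they are used. Our contribution is to recognize the *MetricMap* placement as an interpolatory projection and to show that these two facts suffice for (2).

Section III contains the proof. Section IV treats the query results of [1] briefly, Section V compares the two proofs, and Section VI concludes.

## III. The Error of *MetricMap*

Section III-A fixes the notation. Section III-B treats the sample; it is included for completeness and is not needed for (2). Section III-C describes the two projections, and Section III-D bounds their difference. The only outside result we use is the spectral theorem for real symmetric matrices.

### A. Notation and Basic Definitions

All objects lie in a pseudometric space with distance $d$. We write $\|\cdot\|_2$ for the ordinary Euclidean norm and its operator norm. Let $a_1,\dots,a_k$ be the standard basis of $R^k$, and let $a_0=0$.

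To any object $O_*$, associate the vector $b_*\in R^k$ with entries

$$b_*^j=\tfrac12\big(d_{*,0}^2+d_{j,0}^2-d_{*,j}^2\big),\qquad 1\le j\le k. \tag{3}$$

Write $b_h$ for this vector when the object is $O_h$. The matrix $M$ with columns $b_1,\dots,b_k$ is symmetric, and $b_h=Ma_h$ for $0\le h\le k$. The pseudo-Euclidean inner product is $\psi(x,y)=x^TMy$.

Let $Q=(e_1,\dots,e_k)$ be orthogonal, with $Me_l=\lambda_le_l$ and $|\lambda_1|\ge\dots\ge|\lambda_k|$. Let $n$ be the rank of $M$, set $\lambda_{k+1}=0$, and fix $1\le m\le n$. Define

$$U=(e_1,\dots,e_m),\qquad \Lambda=\operatorname{diag}(\lambda_l)_{l\le m},\qquad J=\operatorname{diag}(\operatorname{sign}\lambda_l)_{l\le m},\qquad P=I-UU^T,$$

and write $|\Lambda|=J\Lambda$. The matrix $P$ is the orthogonal projector onto the span of the discarded eigenvectors, so

$$\|P\|_2\le1,\qquad \|PM\|_2=|\lambda_{m+1}|. \tag{4}$$

### B. Representation of the Sample

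The image of $O_i$ is $\gamma_i=|\Lambda|^{1/2}U^Ta_i$. The squared distance between $x,y\in R^m$ is $(x-y)^TJ(x-y)$.

*Theorem 1:* For $0\le i,j\le k$,

$$\big|d_{i,j}^2-(\gamma_i-\gamma_j)^TJ(\gamma_i-\gamma_j)\big|\le2|\lambda_{m+1}|.$$

*Proof:* Let $y=a_i-a_j$, so that $\|y\|_2^2\le2$. By (3), $y^TMy=d_{i,j}^2$. The difference to be bounded is therefore $y^T(M-U\Lambda U^T)y=y^TPMy$, and (4) applies. □

For $m=n$, this is the classical isometric representation [4], which is Theorem 1 of [1]. For $m<n$, it is Theorem 2 of [1] with the constant 2 in place of 4.

### C. Projection of Arbitrary Objects

In [1], an object $O_*$ is represented by a vector $u_*$ with $\psi(u_*,a_j)=b_*^j$ for $1\le j\le k$. If $O_*$ is *embeddable*, meaning that a vector of $R^k$ reproduces its squared distances to the sample, then $u_*$ is such a vector. Otherwise $u_*$ is adjoined as a new basis vector with these inner products. In either case, linearity gives $\psi(u_*,y)=b_*^Ty$ for all $y\in R^k$.

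The target space has the $\psi$-orthogonal basis $\tilde e_l=e_l/\sqrt{|\lambda_l|}$, $l\le m$, with $\psi(\tilde e_l,\tilde e_l)=\operatorname{sign}\lambda_l$. Hence the $\psi$-orthogonal projection $r_*$ of $u_*$ has $l$th coordinate $(\operatorname{sign}\lambda_l)\,b_*^T\tilde e_l$.

Let $S=(I_m\ \ 0)$ select the first $m$ entries of a vector, so that $Q_{[mm]}=SU$. From now on we assume that $SU$ is nonsingular. Since $U$ has rank $m$, this can always be arranged by renumbering $O_1,\dots,O_k$. The exact projection and the algorithm's output are

$$r_*=J|\Lambda|^{-1/2}\,U^Tb_*,\qquad \bar r_*=J|\Lambda|^{-1/2}\,(SU)^{-1}Sb_*. \tag{5}$$

The first formula collects the coordinates just computed. The second is the definition of the algorithm [1, eqs. (21) and (25)].

*Remark 1:* Equation (19) of [1] writes $r_*$ as $J|\Lambda|^{-1/2}(SU)^{-1}$ applied to the vector $(\psi(u_*,UU^Ta_j))_{j\le m}$. That vector is $SUU^Tb_*$, so the factor $SU$ cancels and the formula agrees with (5).

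### D. The Projection Error

*Theorem 2:* Suppose that $Q_{[mm]}$ is nonsingular, and put $\kappa=\|Q_{[mm]}^{-1}\|_2/\sqrt{|\lambda_m|}$. For every object $O_*$, embeddable or not, and every sample member $O_h$,

$$\|\bar r_*-r_*\|_2\le\kappa\,\big(|\lambda_{m+1}|+d_{*,h}\,\sigma_h\big).$$

*Proof:* Since $(SU)^{-1}SP=(SU)^{-1}S-U^T$, subtracting the formulas in (5) gives

$$\bar r_*-r_*=J|\Lambda|^{-1/2}(SU)^{-1}S\,Pb_*. \tag{6}$$

Writing $b_*=Ma_h+(b_*-b_h)$ and using (4), we obtain

$$\|\bar r_*-r_*\|_2\le\kappa\|Pb_*\|_2\le\kappa\,\big(|\lambda_{m+1}|+\|b_*-b_h\|_2\big). \tag{7}$$

Let $\delta=d_{*,h}$, and let $t_j=\frac12(d_{*,j}^2-d_{h,j}^2-\delta^2)$ for $0\le j\le k$. Squaring the triangle inequalities $|d_{h,j}-\delta|\le d_{*,j}\le d_{h,j}+\delta$ gives $|t_j|\le\delta\,d_{h,j}$. By (3),

$$|b_*^j-b_h^j|=|t_0-t_j|\le\delta\,(d_{h,0}+d_{h,j}). \tag{8}$$

Thus $\|b_*-b_h\|_2\le\delta\sigma_h$, and (7) gives the result. □

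*Corollary 1:* Suppose in addition that $m<n$ and that $|d_{*,j}-d_{h,j}|\le\epsilon$ for $0\le j\le k$. Then (2) holds, even with both of its bounds divided by $\sqrt m$.

*Proof:* Taking $j=h$ gives $d_{*,h}\le\epsilon$. Hence $d_{*,h}\sigma_h\le|\lambda_n|\bar\epsilon\le|\lambda_{m+1}|\bar\epsilon$ by (1). Theorem 2 and $|\lambda_{m+1}|\le|\lambda_m|$ now yield

$$\|\bar r_*-r_*\|_2\le\kappa|\lambda_{m+1}|(1+\bar\epsilon)\le\sqrt{|\lambda_{m+1}|}\,(1+\bar\epsilon)\big\|Q_{[mm]}^{-1}\big\|_2.\qquad\square$$

This proves Theorem 5 of [1]. The case $O_*=O_h$, $\epsilon=0$ proves its Theorem 6.

*Example 1:* The bound of Theorem 2 cannot be multiplied by any absolute constant less than 1. Let $k=2$, $m=1$, and $\lambda_1>\lambda_2>0$. Define $M$ by the eigenvectors $e_1=(c,s)^T$ and $e_2=(-s,c)^T$, where $c,s>0$ and $c^2+s^2=1$. This matrix arises from the sample $O_i=M^{1/2}a_i$ in the Euclidean plane. For $O_*=O_h=O_1$, the error given by (6) is

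$$\frac{\lambda_2s^2}{c\sqrt{\lambda_1}}=s^2\kappa\lambda_2.$$

Its ratio to the bound is $s^2$, which can be arbitrarily close to 1. □

*Example 2:* In (2), $O_h$ cannot be an arbitrary database object. Take the sample $(0,0),(2,1),(2,-1)$ in the Euclidean plane, with $m=1$. Then

$$M=\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad \lambda_1=8,\qquad\lambda_2=2,\qquad U=\tfrac1{\sqrt2}(1,1)^T.$$

Let the database also contain $O_*=(0,6)$. This object is embeddable and has $b_*=(6,-6)^T$, so $r_*=0$ and $\bar r_*=3$. If $O_h=O_*$ were allowed, every $\epsilon>0$ would satisfy the hypothesis. As $\epsilon\to0$, the two bounds in (2) tend to 1 and 2, both below the error 3. □

## IV. Query Processing

The query results of [1], its Theorems 9–11, do not depend on (2). We include short arguments for completeness.

Write the squared distance in the target space as $D(x,p)=\sum_j\mu_j(x_j-p_j)^2$, where $\mu_j$ is $\lambda_j$ or its sign, according to the basis used. Let $x$ be the image of the query. If an image $p$ lies in a cell $I_1\times\dots\times I_m$ of closed bounded intervals, then termwise comparison gives

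$$\ell:=\sum_j\min_{t\in I_j}\mu_j(x_j-t)^2\ \le\ D(x,p)\ \le\ \sum_j\max_{t\in I_j}\mu_j(x_j-t)^2. \tag{9}$$

Each extremum occurs at the point of $I_j$ nearest to $x_j$ or farthest from it, depending on the sign of $\mu_j$. The case lists in [1, Fig. 6] record exactly these choices, so (9) proves Theorems 9 and 10 of [1].

The nearest-neighbor search visits the cells and evaluates true distances. It keeps the least distance $\rho$ seen so far, initially $+\infty$, together with all objects attaining it. It discards an unvisited cell only when $\ell>\rho^2$. (The listing in [1, Fig. 8] starts from $-\infty$ and tests $\ell>\rho$; both need these corrections.)

*Theorem 3:* If $D(x,p)$ equals the true squared distance to the query for every database object, then this search returns exactly the nearest neighbors.

*Proof:* Let $\rho_0$ be the minimum true distance. By (9), a cell containing a nearest neighbor satisfies $\ell\le\rho_0^2\le\rho^2$ at all times, so it is never discarded. Every nearest neighbor is therefore examined, and the final value of $\rho$ is $\rho_0$. □

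## V. Comparison of the Proofs

Table I shows what becomes of each step of the original argument.

**TABLE I. Steps in the Two Proofs**

| Task | Proof in [1] | Present proof |
|---|---|---|
| Compare $b_*$ with $b_h$ | Expansion with the quadratic terms omitted (Theorem 3) | The exact inequality (8) |
| Locate $u_*$ in $R^k$ | Replace the zero eigenvalues and invert (Theorem 3) | Not needed |
| Bound the discarded part | Two Cauchy–Schwarz estimates per coordinate (Theorem 4) | The norms in (4) |
| Combine the coordinates | Sum $m$ bounds (Theorem 5) | Not needed |
| Treat unembeddable objects | Separate construction with no error bound (Theorems 7 and 8) | The same proof |

The two steps that disappear are the sources of the factors $1/|\lambda_n|$ and $\sqrt m$ in (2). Because it omits quadratic terms, the original calculation justifies (2) only to first order in $\epsilon$. In (8) the term $\delta^2$ cancels between $t_0$ and $t_j$, so the stated constant is valid for every $\epsilon$.

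## VI. Conclusion

*MetricMap* fits the inner products of an object by the leading eigenvectors, using only $m$ entries. When the block it inverts is nonsingular, its error is controlled by the part of those inner products outside the leading eigenspace. That part has norm at most $|\lambda_{m+1}|$ at a sample member, and the triangle inequality limits its growth away from the sample. This proves the projection error bound of [1] in a sharper form, for embeddable and unembeddable objects alike.
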